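# Exact Equilibria of Network Selection with Switching Penalties Are PLS-Complete, Even with One Wi-Fi Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an integrated cellular and Wi-Fi system, mobile users trade network congestion against the penalties of switching networks. Their best responses are known to reach an equilibrium, and this has been proposed as an alternative to NP-hard centralized allocation. We show that for a fixed set of networks, the worst-case comparison is reversed. We consider equal sharing of capacity, known mobility, and a uniform switching time and switching cost, with the cost halved for entering or leaving the idle state. For every fixed system, a socially optimal allocation can be computed in polynomial time. For every fixed system with at least one Wi-Fi network, finding an exact pure Nash equilibrium takes polynomial time if both switching penalties are zero, and is PLS-complete otherwise. In the latter case, there are starting profiles from which every better response sequence needs exponentially many updates. If the switching cost is positive, one always-available cellular network and one hotspot suffice. With three overlapping hotspots, the same instances are hard for all capacities and switching costs in any fixed compact positive range.

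## I. Introduction

A mobile user who passes through Wi-Fi coverage must decide when to leave the cellular network and when to return. The decision depends on the *network congestion* caused by other users and on the *switching penalties* of a handover. Congestion couples different users, while switching penalties couple different time slots.

Cheung *et al.* in [1] captured both effects in the network selection game (NSG). They argued that centralized allocation is NP-hard when the number of networks is part of the input. They then proved that the NSG is a potential game and proposed a distributed network selection (DNS) algorithm based on best responses. Each update takes polynomial time, but the *number* of updates was studied only by simulation, where fewer than four per user sufficed on average. This leaves the main question behind the distributed approach unanswered: can an equilibrium be reached efficiently?

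Earlier work treats either a single time slot or much richer games. Aryafar *et al.* in [2] and Monsef *et al.* in [3] studied the convergence of network selection without switching penalties. Ieong *et al.* in [4] proved polynomial convergence when each player selects a single resource. Southwell *et al.* in [5] modeled channel switching over time as a network congestion game. Fabrikant *et al.* in [6] solved symmetric network congestion games by minimum-cost flow and proved the asymmetric case PLS-complete. Ackermann *et al.* in [7] extended this hardness to linear delays. Both reductions are free to design the network and to use exponentially large delays. Closest to our work, Deng *et al.* in [8] proved PLS-completeness for equally shared resources of unit value, but their reduction prescribes arbitrary sets of resources as strategies. None of these freedoms is available in the NSG. There, a fixed system offers a constant number of networks with constant capacities, and a user may change networks whenever coverage permits.

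In this paper, we determine the complexity of the NSG under the switching penalties used in the evaluations of [1]. The difficulty is that a reduction must keep many undecided users on the same few networks at once. Their mutual interference is then exponentially larger than the interactions that encode the hard problem. We design the mobility patterns so that this interference depends only on *how many* users take each of two routes, and so that it cancels exactly when a user sees the others evenly split. It then enforces the balance constraint of a bisection problem that Manthey *et al.* in [9] proved PLS-complete. The encoding of large weights by sums of unit fractions, using background users and positive and negative pairwise interactions, is due to [8].

Our contributions are the following.

- *Tractable centralized allocation*: For every fixed system with known mobility, the social optimum can be computed in polynomial time.
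- *Equilibrium dichotomy*: For every fixed system with at least one Wi-Fi network, finding an exact pure equilibrium is polynomial without switching penalties and PLS-complete with either one.
- *Exponential convergence time*: In the hard cases, there are starting profiles from which no update order converges in polynomially many steps. This needs no complexity assumption.
- *Robustness*: With three overlapping hotspots and a positive switching cost, the hardness survives drawing the capacities at random from a fixed range.

Section II gives the model. Sections III and IV treat centralized allocation and the distributed game. Section V considers random capacities, and Section VI concludes. All proofs are in the Appendix.

## II. System Model

This section restates the model of [1] in the form that we use.

### A. Network Setting

Network $0$ is the idle state, network $1$ is the cellular network, and networks $2,\dots,N$ are Wi-Fi hotspots. We call networks $1,\dots,N$ *real*.

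**Definition 1 (System).** A system consists of the number $N$ and:

- *Capacities*: rationals $\mu[1],\dots,\mu[N]>0$, with $\mu[0]=0$.
- *Switching cost*: a rational $c\ge 0$. A switch between two real networks costs $c$, and a switch to or from network $0$ costs $c/2$.
- *Switching time*: an integer $\delta\ge 0$, the number of slots that every switch takes.

For example, the simulations in [1] use mean capacities $300$ and $54$, with $c=400$ and $\delta=1$. Throughout the paper, the system is fixed and is not part of the input.

### B. User Setting

An *instance* consists of $I$ users, $T$ time slots, and a table of the sets $\mathcal N[i,t]\ni 0$ of networks available to user $i$ in slot $t$. Its size is $\Theta(IT)$, and it contains no numerical weights. This is the deterministic mobility case of [1], so our lower bounds also apply to the Bayesian game considered there.

### C. Network-Time Route as Action

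**Definition 2 (Route).** A route of user $i$ is a sequence of points $(n^1,t^1),\dots,(n^Q,t^Q)$ such that:

1. $t^1=1$ and $t^Q=T$;
2. $n^q\in\mathcal N[i,t^q]$ for all $q$;
3. $t^{q+1}-t^q$ equals $1$ if $n^{q+1}=n^q$, and equals $\delta+1$ otherwise.

Routes are described in [1] as covering the whole period, although the formal definition there also permits $t^Q<T$. We require $t^Q=T$. Remark 1 shows that our main result, Theorem 2, holds under either reading.

A *session* is a maximal run of consecutive slots that a route spends on one real network. The switching cost of a route can be counted by sessions: *each session costs $c/2$ to open, unless it starts in slot $1$, and $c/2$ to close, unless it ends in slot $T$.*

### D. Utility Function

For a profile $\boldsymbol r=(\boldsymbol r_1,\dots,\boldsymbol r_I)$, let $\omega[n,t]$ be the number of routes through $(n,t)$. The utility of user $i$ is

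$$U_i(\boldsymbol r)=\sum_{(n,t)\in \boldsymbol r_i}\frac{\mu[n]}{\omega[n,t]}-\mathrm{cost}(\boldsymbol r_i).$$

## III. Centralized Network Allocation

A profile is *socially optimal* if it maximizes $\sum_iU_i(\boldsymbol r)$. We first observe that an operator never needs many active users at once.

**Lemma 1.** *Some socially optimal profile has $\omega[n,t]\le2$ for every real network $n$ and every slot $t$.*

Appendix A proves Lemma 1, which leads to a dynamic program.

**Theorem 1.** *For every fixed system, a socially optimal profile can be computed with $O(T\,I^{4N(2\delta+1)})$ arithmetic operations, and hence in polynomial time.*

Appendix B proves Theorem 1. The hardness of centralized allocation therefore does not arise in a fixed system.

## IV. Distributed Network Selection Game

We state the dichotomy in Section IV-A and give the tools for proving it in Section IV-B. Section IV-C identifies a tractable variant.

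### A. Equilibrium Dichotomy

A *better response* is a change of route by one user that strictly increases his utility. An *equilibrium* is a profile with no better response. As shown in [1], the NSG has the exact potential of Rosenthal type [10]

$$\Phi(\boldsymbol r)=\sum_{n,t}\sum_{q=1}^{\omega[n,t]}\frac{\mu[n]}{q}-\sum_i \mathrm{cost}(\boldsymbol r_i). \tag{1}$$

Finding an equilibrium is thus a local search problem. The class PLS [11] consists of the local search problems whose individual steps take polynomial time. A polynomial algorithm for a PLS-complete problem would solve all of them. Below, *exponential* means at least $2^{(IT)^{\Omega(1)}}$ on an infinite family of instances.

**Theorem 2.** *Fix any system with $N\ge2$.*

*(a) If $c=\delta=0$, an equilibrium can be computed in polynomial time.*

*(b) Otherwise, computing an equilibrium is PLS-complete. Moreover, there are instances and starting profiles from which every better response sequence that reaches an equilibrium has exponential length.*

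*(c) If $c>0$, part (b) holds even when the cellular network is always available to everyone and only one hotspot is ever available. On a family of such instances, round-robin best responses starting from the cellular-only profile take exponentially many rounds.*

Part (c) needs only two locations, one inside the hotspot and one outside. It applies to the DNS algorithm of [1] when that algorithm is run to convergence. Appendices E and F prove Theorem 2.

### B. Reduction from Odd Bisection

Let $\nu=2k+1\ge3$, and let $w_{ij}=w_{ji}\ge0$ be integer edge weights on the vertices $1,\dots,\nu$. A vector $x\in\{0,1\}^\nu$ is *balanced* if $\sum_i x_i\in\{k,k+1\}$. An *improving flip* changes one coordinate, keeps $x$ balanced, and increases the weight of the cut. A balanced vector with no improving flip is *locally optimal*.

**Fact 1** (Odd Max Bisection/Flip, [9, Theorem 3]). *Finding a locally optimal vector is PLS-complete. Moreover, for each $p$ there is an instance of size $p^{O(1)}$ with a balanced vector from which every improving path to a local optimum has length exponential in $p$.*

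Define

$$s_i(x)=\sum_{j\ne i}x_j,\qquad D_i(x)=\sum_{j\ne i}w_{ij}(1-2x_j),\qquad W=1+\sum_{i<j}w_{ij}.$$

Then $D_i(x)$ is the cut weight with $x_i=1$ minus the cut weight with $x_i=0$, and $|D_i(x)|<W$.

Let $m$ be the least integer that is at least $\nu$, at least $2\log_2W$, and at least a sufficiently large constant. Let $P\ge2^m$ be the product of the first $m$ primes. In the constructions, *polynomial* means bounded by a fixed polynomial in $m$. By the choice of the constant,

$$W/P\le 2^{-m/2}\ \text{ is smaller than each inverse polynomial that occurs below.} \tag{2}$$

The next lemma is a nonnegative form of the encoding in [8]. Appendix C proves it.

**Lemma 2.** *For every integer $0\le z\le P$, one can compute in polynomial time a multiset $\mathcal Q(z)$ of at most $2m^3$ integers in $[1,m^2]$ such that $\sum_{q\in\mathcal Q(z)}1/q=m+z/P$.*

All our constructions have the following form.

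**Definition 3 (Simulation).** Suppose the users consist of $\nu$ *agents* and some *background users*. Each background user has one designated route. Each agent has two, called *tracks* $0$ and $1$. Let $\boldsymbol r(x)$ be the profile of designated routes in which agent $i$ takes track $x_i$. The instance *simulates* $w$ if, for some $\epsilon>0$ and some function $\phi$, the following hold.

- **(S1)** Every equilibrium has the form $\boldsymbol r(x)$.
- **(S2)** At every $\boldsymbol r(x)$, agent $i$'s utility on track $1$ minus his utility on track $0$ is $\phi(s_i(x))+\epsilon D_i(x)$. Here $\phi(k)=0$, $\phi(s)\ge\epsilon W$ for $s<k$, and $\phi(s)\le-\epsilon W$ for $s>k$.
- **(S3)** At every $\boldsymbol r(x)$, no background user has a better response. Every route of an agent other than his tracks pays at least $\epsilon W$ less than his better track.

**Lemma 3.** *If an instance simulates $w$, its equilibria are exactly the profiles $\boldsymbol r(x)$ with $x$ locally optimal. For balanced $x$, the better responses at $\boldsymbol r(x)$ are exactly the improving flips of $x$.*

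Appendix D proves Lemma 3. Together with Fact 1, it reduces Theorem 2(b) to constructing a simulating instance in polynomial time.

### C. Role of the Idle Network

The single-hotspot construction lets a user idle between two visits to the hotspot, which is cheaper than returning to the cellular network. When handovers are instantaneous, this option is essential.

**Theorem 3.** *Suppose that $N=2$, $\delta=0$, the cellular network is always available, and idling is forbidden. Then, for every $c\ge0$, a global maximizer of $\Phi$, and hence an equilibrium, can be computed in polynomial time.*

Appendix G proves Theorem 3.

## V. Performance under Random Capacities

The instances for Theorem 2 are tuned to the exact capacities, whereas the simulations in [1] draw the capacities at random. Random perturbations are known to speed up local search in some classes of congestion games [12]. The next theorem shows that perturbing the capacities does not remove the worst case of the NSG.

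**Theorem 4.** *Fix integers $N\ge4$, $\delta\ge0$, and $C\ge1$. Given weights $w$ and a balanced vector $x^0$, one can construct in polynomial time an instance and a starting profile such that the following hold simultaneously for all $\mu[1],\dots,\mu[N],c\in[1/C,C]$.*

*(a) A locally optimal vector for $w$ can be recovered in polynomial time from any equilibrium.*

*(b) Every better response sequence from the starting profile to an equilibrium is at least as long as the shortest improving path from $x^0$ to a local optimum.*

*The cellular network is always available, three hotspots are used, and each user sees at most two hotspots at a time.*

Appendix H proves Theorem 4. By Fact 1, we can therefore fix the mobility patterns and the starting profile first, and draw the parameters afterwards from any distribution. Convergence takes exponentially many updates whenever the draw lies in $[1/C,C]$.

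## VI. Conclusions and Future Work

We determined the complexity of exact network selection equilibria for every fixed system with uniform switching penalties and at least one hotspot. Either penalty alone makes the problem PLS-complete, while the social optimum remains computable in polynomial time. For a fixed system, worst-case tractability is therefore not a reason to prefer exact equilibrium over centralized allocation.

These results concern the worst case, and they do not contradict the fast convergence observed in [1] under random mobility. They also concern exact equilibria. The range of (1) is polynomial in $I$ and $T$, so updates that gain at least $\eta$ stop after $\mathrm{poly}(I,T)/\eta$ steps. Theorem 2 shows that such a threshold cannot simply be dropped. It would be interesting to prove fast convergence under random mobility, and to decide whether Theorem 4 holds with a single hotspot.

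## Appendix

### A. Proof of Lemma 1

The social welfare is the sum of $\mu[n]$ over all occupied points $(n,t)$, minus the total switching cost. Take an optimal profile with the fewest sessions.

Suppose that some session is contained in the union of the other sessions on the same network. Let its user be idle during this session instead. If a neighboring point of his route is idle, let him also be idle during the intervening switching slots. The new route is feasible, and its other sessions are unchanged. The same real points are occupied and the cost has not increased, which contradicts the choice of the profile.

Among any three intervals with a common slot, one lies in the union of the other two. Hence no real point lies in three sessions. ∎

### B. Proof of Theorem 1

Consider a profile as in Lemma 1. At most $2N$ users are on real networks in any slot. A user who is switching in slot $t$ is on a real network in some slot of $[t-\delta,t+\delta]$. So in each slot, all but at most $\kappa=2N(2\delta+1)$ users are on network $0$.

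A *state* lists these users and records, for each, either his network or his switching target and remaining switching time. There are $O(I^\kappa)$ states per slot. A state determines the total throughput in its slot. Two consecutive states determine whether the transition is feasible and what it costs. An optimal profile is therefore a maximum-weight path through $T$ layers of states, with nobody switching in the first or last layer. This graph has $O(TI^{2\kappa})$ arcs. ∎

### C. Proof of Lemma 2

The first $m$ primes $p_1,\dots,p_m$ are at most $m^2$. The Chinese remainder theorem gives integers $0\le b_r<p_r$ with $\sum_r b_rP/p_r\equiv z\pmod P$. Since $0\le\sum_rb_r/p_r<m$, the number $b_0=m+z/P-\sum_rb_r/p_r$ is an integer in $[1,m+1]$. Take $b_r$ copies of each $p_r$ and $b_0$ copies of $1$. ∎

### D. Proof of Lemma 3

If $\sum_jx_j<k$, an agent on track $0$ has $s_i<k$ and gains by changing tracks. If $\sum_jx_j>k+1$, an agent on track $1$ has $s_i>k$ and also gains. By (S1), every equilibrium is therefore $\boldsymbol r(x)$ with $x$ balanced.

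Now let $x$ be balanced. By (S2), an agent on the smaller side strictly prefers his current track. An agent on the larger side has $s_i=k$, so changing tracks changes his utility by $\epsilon$ times the change in the cut weight. Thus the profitable track changes are exactly the improving flips.

In both cases, the current track pays less than $\epsilon W$ below the better track. By (S3), there are no other better responses. ∎

### E. Proof of Theorem 2: Part (a) and the Case $c>0$

If $c=\delta=0$, the game splits into $T$ independent congestion games in which each player selects one resource. Each is solved in polynomial time by best responses [4]. This proves (a).

For every system, the problem is in PLS. Indeed, the all-idle profile is feasible, the values of (1) have a common denominator of polynomial bit length, and a best response is a maximum-weight path in an acyclic graph.

Now let $c>0$, and scale all utilities so that $\mu[2]=1$. The cellular network will be available to everyone in every slot. We say that a user is *covered* when network $2$ is available to him. No other hotspot is used.

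**1) Construction.** Choose polynomial integers

$$M\ge \frac{32\nu(m+1)}{c},\qquad E=2m^3\nu(Mm^2+1),\qquad B\ge\max\Bigl\{Mm^2+1,\frac{64E}{c}\Bigr\},$$

with $cB$ an integer. For agents $i\ne j$, put $z_{ij}=2w_{ij}$. We also use an index $0$ that stands for nobody, and put $z_{i0}=P-\sum_{j\ne i}w_{ij}$ and $x_0=0$. All these $z$-values lie in $[0,P]$.

For each pair $0\le j<i\le\nu$ and each $q\in\mathcal Q(z_{ij})$, let $K=Mq$ and create $K+1$ *meetings* of $i$ and $j$ with parameter $K$. Each agent has at most $E$ meetings. Every meeting uses two fresh groups $G$ and $G'$, each of $B-1$ background users. With $\ell_K=\lceil B(c-\frac1{K+1})\rceil+1$, it consists of five consecutive phases.

| Phase | Number of slots | Covered users |
|---|---|---|
| 1 | $2cB$ | $G$ |
| 2 | $\ell_K$ | $G$ and $i$ |
| 3 | $1$ | $K-1$ members of $G$, $i$, and $j$ |
| 4 | $\ell_K$ | $G'$ and $j$ |
| 5 | $2cB$ | $G'$ |

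Schedule the meetings one after another, with $2\delta+1$ slots without coverage before and after each. The choice of $\ell_K$ gives

$$\sigma_K:=\frac{\ell_K}{B}+\frac1{K+1}-c\in\Bigl[\frac1B,\frac2B\Bigr). \tag{3}$$

Let $h_i$ be the sum of $\sigma_K$ over the meetings of agent $i$, and let $h=\max_ih_i$. Then $h\le2E/B\le c/32$. Each $(K+1)\sigma_K$ is a multiple of $1/B$, and hence so is each $h_i$. For every $i$, lengthen phase 2 of one meeting of $i$ and $0$ by $B(h-h_i)$ slots.

Finally, put

$$V=h+\frac{m(k+1)+1}{M}\le\frac c{16}.$$

This rational has a polynomial numerator and denominator. We can thus choose polynomial integers $L\ge k$ and $T$, with $T$ at least the length of the schedule, such that

$$T\mu[1]=V(L+k+1). \tag{4}$$

Pad the schedule to $T$ slots without coverage. Add a *crowd* of $L$ background users who are never covered.

A user's *windows* are the maximal intervals in which he is covered. His *Wi-Fi route* uses all his windows in full and idles between them, which the gaps make feasible. His *cellular route* stays on network $1$ throughout. We designate the cellular route for the crowd and the Wi-Fi route for the other background users. An agent's track $0$ is the cellular route, and his track $1$ is his Wi-Fi route.

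**2) Conditions (S1) and (S3).** The cellular route is strictly dominant for the crowd. Once the crowd takes it, the total cellular throughput of any other user is at most

$$T\mu[1]/(L+1)\le2V\le c/8.$$

Fix such a user and arbitrary routes for the remaining users. Let $U^{\rm wifi}$ be the utility of his Wi-Fi route. At most $B$ users are covered in any slot, so each covered slot pays him at least $1/B$. Each full window pays at least $c+1/B$: for an agent this follows from (3), and for a background user phase 1 or phase 5 alone pays at least $2c$.

Every hotspot session costs $c$. Hence the net payoff of a route's hotspot sessions is at most $U^{\rm wifi}$, and is at most $U^{\rm wifi}-1/B$ unless all windows are used in full. A route that uses the cellular network, but not throughout, pays at least $c/2$ for its cellular sessions and receives at most $c/8$ from them. Since $3c/8\ge1/B$, we conclude that

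$$\text{every route other than the cellular and Wi-Fi routes pays at most } U^{\rm wifi}-1/B. \tag{5}$$

For a member of $G$ or $G'$, we have $U^{\rm wifi}\ge c>c/8$, so the Wi-Fi route is his unique best response. This proves (S1). With $\epsilon=1/(MP)$, condition (S3) follows from (2) and (5).

**3) Condition (S2).** Consider agent $i$ at $\boldsymbol r(x)$, and write $s=s_i(x)$. On track $1$, a meeting with partner $j$ and parameter $K$ gives him the net payoff

$$\frac{\ell_K}{B}+\frac1{K+x_j}-c=\sigma_K+\frac{1-x_j}{K(K+1)},$$

not counting the lengthened phase. We sum over the $K+1$ copies, apply Lemma 2, and add the $h-h_i$ from the lengthened phase. Track $1$ then pays

$$h+\frac1M\sum_{j\in\{0,\dots,\nu\}\setminus\{i\}}\Bigl(m+\frac{z_{ij}}P\Bigr)(1-x_j)
=h+\frac{m(\nu-s)+1}{M}+\epsilon D_i(x),$$

because $\sum_jz_{ij}(1-x_j)=P+D_i(x)$. On track $0$, the cellular load is $L+\nu-s$ in every slot. The difference between the tracks is therefore $\phi(s)+\epsilon D_i(x)$, where

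$$\phi(s)=h+\frac{m(\nu-s)+1}{M}-\frac{T\mu[1]}{L+\nu-s}.$$

Equation (4) gives $\phi(k)=0$. Also, $\phi(s)-\phi(s+1)\ge m/M\ge\epsilon W$. This proves (S2), and hence part (b) for the instances described in (c).

**4) The cellular-only start.** Take an exponential instance and starting vector $x^0$ from Fact 1. Complementing $x^0$ if necessary, assume that it has $k$ ones. Order the background users first, followed by the $k$ agents with $x^0_i=1$, and then the other agents.

Start with everyone on the cellular route. The background users choose their designated routes. Each of the next $k$ agents sees $s<k$ and chooses track $1$. The profile is now $\boldsymbol r(x^0)$, and by Lemma 3 every continuation to an equilibrium is exponentially long. A round has only $I$ updates, so (c) follows. ∎

**Remark 1.** Suppose that a route may stop before slot $T$ at no charge. For $c=0$, stopping is equivalent to idling in our arguments. For $c>0$, let each Wi-Fi route stop at the end of its last window, which raises $U^{\rm wifi}$ by $c/2$. Replace $V$ by $V+c/2$ in (4), take $L\ge10k$, and take $T$ at least $16$ times the length of the schedule. Then (S2) still holds.

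A user outside the crowd now gets cellular throughput at most $5c/8$ in total, and at most $c/8$ during the schedule. The proof of (5) applies to every route that stops in a hotspot session. Stopping the cellular route early loses at least $\mu[1]/I$. Every remaining route other than the cellular route pays at most $U^{\rm wifi}-c/2+c/8$. Members of $G$ and $G'$ have $U^{\rm wifi}\ge3c/2>5c/8$. Thus (S1) and (S3) also hold.

### F. Proof of Theorem 2: The Case $c=0$ and $\delta\ge1$

Scale the utilities so that $\mu_1=\mu[1]$ and $\mu_2=\mu[2]$ are positive integers. Let $M=\beta^2$ and $B=\beta^3$, where $\beta\ge2m^2$ is a polynomial integer fixed in step 3. In this construction, a real network is available to a user only when we say so.

**1) Construction.** Each slot of the schedule has a *level* $\lambda\in[M,B]$. For $n=1,2$, put $K_n=\lfloor\mu_n\lambda\rfloor$, and create $K_n-1$ background users whose only available real point is network $n$ in this slot. We add $\delta+1$ empty slots at both ends of the schedule. Taking his one point is then feasible and strictly dominant for each background user.

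An agent on network $n$ with $a<\nu$ other agents receives $\mu_n/(K_n+a)$. This rate is at least $1/(2B)$ and lies within $\nu/M^2$ of $1/\lambda$. At level $B$, it lies in $[1/B-\nu/B^2,\,1/B]$.

A *step* with agent set $S$ consists of one *common slot*, in which both networks are available to all agents, followed by $\delta$ slots in which both are available only to the agents in $S$. A *block* for a pair $i<j$ consists of two identical halves of three steps each:

- A *positive* block uses the sets $\{i,j\},\{i\},\{j\}$, in this order, in each half.
- A *negative* block uses the sets $\{i\},\{i,j\},\{j\}$, in this order, in each half.

The $2\delta$ slots reserved for $\{i,j\}$ are the *meeting slots* of the block, and they share a level $\lambda$. All other slots have level $B$. The *weight* of the block is $+J(\lambda)$ or $-J(\lambda)$ according to its sign, where

$$J(\lambda)=\delta\sum_{n=1,2}\frac{\mu_n}{K_n(K_n+1)}\le\frac{2\delta}{M^2}.$$

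Let $\Lambda_q$ be the set of multiples of $1/(\mu_1\mu_2)$ in $[Mq,2Mq)$. As $\lambda$ ranges over $\Lambda_q$, the number $K_n$ takes each integer value in $[\mu_nMq,2\mu_nMq)$ exactly $\mu_1\mu_2/\mu_n$ times. Telescoping gives

$$\sum_{\lambda\in\Lambda_q}J(\lambda)=\frac{\delta(\mu_1+\mu_2)}{2Mq}.$$

For each pair $i<j$, create a positive block for every $q\in\mathcal Q(w_{ij})$ and $\lambda\in\Lambda_q$. Also create a negative block for every $q\in\mathcal Q(0)$ and $\lambda\in\Lambda_q$. By Lemma 2, the weights of these blocks sum to $\epsilon w_{ij}$, where $\epsilon=\delta(\mu_1+\mu_2)/(2MP)$.

Order the blocks of the pair greedily. While both signs remain, take a positive block if the running sum is nonpositive, and a negative block otherwise. Once one sign is exhausted, the sum moves monotonically to $\epsilon w_{ij}$, which is at most $2\delta/M^2$ by (2). All prefix sums thus lie in $[-2\delta/M^2,2\delta/M^2]$, and so

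$$\text{consecutive blocks of one pair have total weight at most } 4\delta/M^2 \text{ in absolute value.} \tag{6}$$

Concatenate the block sequences of all pairs.

Consecutive available slots of an agent are $1$ or $\delta+1$ apart. To use both, he must keep his network in the first case and change it in the second. So exactly two routes use all his available slots. These are his tracks, with track $x_i$ starting on network $1+x_i$. Likewise, an agent who misses no available slot in a run of consecutive blocks follows one track throughout that run.

On a track, an agent changes networks in a step exactly when he is outside its set. This happens an odd number of times in each half block. The second half of a block therefore repeats the first with the two networks exchanged, and each block restores the original networks.

In a common slot, up to exchanging the two networks, each agent $l$ is on network $1+x_l$ except for the agents in a set $A$, which we call the *pattern* of the slot. The patterns in a positive half block are $\emptyset,\{i,j\},\{j\}$. In a negative half block, they are $\emptyset,\{i\},\{j\}$. Thus every set of at most two agents occurs.

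To finish the construction, we repeat common slots in place, equally in both halves of a block. We do so until patterns of the same size occur equally often, and the empty pattern occurs at least $4\nu$ times as often as all the others together. Repetition preserves the preceding properties. The final length satisfies $T\le M\cdot\mathrm{poly}(m)$, for a polynomial that does not depend on $\beta$.

**2) Condition (S2).** A slot reserved for one agent pays him $1/B$ on either network.

In the meeting slots of a block, each of the two agents spends $\delta$ slots on each network. They share a network exactly when $x_i=x_j$ in a positive block, and exactly when $x_i\ne x_j$ in a negative block. Sharing costs each of them $J(\lambda)$. So the meeting slots pay a constant plus the weight of the block times $\mathbf 1[x_i\ne x_j]$. In total, they contribute $\epsilon D_i(x)$ to the difference between the tracks.

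Two corresponding common slots in the halves of a block together pay $f(a)=\sum_n\mu_n/(\mu_nB+a)$ to an agent who shares his network with $a$ other agents. They contribute $f(a)-f(2k-a)$ to the difference, where $a$ is this count on track $1$.

The multiset of patterns is invariant under permutations of the agents. Hence the total contribution of the common slots is a function $\phi(s_i)$. Complementing all the other agents replaces every $a$ by $2k-a$. Thus $\phi(2k-s)=-\phi(s)$, and $\phi(k)=0$.

Put $\gamma=\sum_n1/(\mu_nB^2)$ and let $s<k$. A pair of slots with empty pattern has $a=s$, and contributes at least $f(k-1)-f(k+1)\ge\gamma/2$. Any other pair contributes at least $f(2k)-f(0)\ge-\nu\gamma$. By the frequency of the empty pattern and (2), we get $\phi(s)\ge\gamma\ge\epsilon W$. This proves (S2).

**3) Conditions (S1) and (S3).** Let the background users take their designated routes. Suppose that agent $i$ misses $d\ge1$ of his available slots, and that no agent misses more. Call a block *clean* if no agent misses an available slot in it. At most $\nu d$ blocks are not clean, so the clean blocks form at most $2\nu d$ runs.

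Move agent $i$ to either of his tracks. His utility changes as follows.

- He gains at least $d/(2B)$ in the slots that he missed.
- He loses at most $T\nu/B^2$ in the other slots of level $B$.
- He loses at most $\nu d\cdot2\delta\cdot2\nu/M^2$ in the other meeting slots of blocks that are not clean.
- In a clean run, every agent was following a fixed track. By (6), he loses at most $4\delta/M^2$ per partner in its meeting slots. Over all runs, this is at most $8\delta\nu^2d/M^2$.

His net gain is at least

$$d\Bigl(\frac1{2B}-\frac{T\nu}{B^2}-\frac{12\delta\nu^2}{M^2}\Bigr)\ge d\Bigl(\frac1{2\beta^3}-\frac{\mathrm{poly}(m)}{\beta^4}\Bigr)\ge\frac1{4B},$$

provided that $\beta$ is a sufficiently large polynomial. Hence no agent misses a slot in an equilibrium, which proves (S1). Applying the same bound to a single agent who deviates from $\boldsymbol r(x)$, and using (2), gives (S3). This completes the proof of Theorem 2. ∎

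### G. Proof of Theorem 3

As in [6], we maximize the potential by a flow computation. Here a unit of flow does not follow one user, but may pass from one user to another.

Create hubs $v_0,\dots,v_T$, and send $I$ units from $v_0$ to $v_T$ along the following arcs of capacity one.

- There are $I$ parallel arcs from $v_{t-1}$ to $v_t$. The $q$th has profit $\mu[1]/q-\mu[2]/(I-q+1)$, which decreases with $q$.
- If the hotspot is available to user $i$ in slot $t$, there is an arc $a_{i,t}\to b_{i,t}$ of profit $0$. If it is also available to him in slot $t+1$, there is an arc $b_{i,t}\to a_{i,t+1}$ of profit $0$.
- The arcs $v_{t-1}\to a_{i,t}$ and $b_{i,t}\to v_t$ have profit $-c$, except that those leaving $v_0$ or entering $v_T$ have profit $0$.

Given an integral flow, put user $i$ on the hotspot in slot $t$ exactly when $a_{i,t}\to b_{i,t}$ carries flow. By flow conservation, the flow on the parallel arcs from $v_{t-1}$ to $v_t$ equals the cellular load in slot $t$. Each switch forces one unit through its own arc of profit $-c$. Therefore the profit of the flow is at most

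$$\Phi(\boldsymbol r)-T\mu[2]\sum_{q=1}^I\frac1q .$$

Conversely, every profile has a flow that attains this value. It uses the most profitable parallel arcs, and it uses $b_{i,t}\to a_{i,t+1}$ whenever user $i$ stays on the hotspot. An integral maximum-profit flow, which is computable in polynomial time, thus maximizes $\Phi$. ∎

### H. Proof of Theorem 4

Scale the utilities so that $c=1$. All capacities then lie in $[C^{-2},C^2]$. We first fix positive rationals $\rho_2,\rho_3,\rho_4$ and build one instance that simulates $w$ whenever

$$\rho_n\le\mu[n]\le1.001\rho_n\qquad(n=2,3,4). \tag{7}$$

**1) Construction.** Let $M$ be a large polynomial integer. For each pair $i<j$ and each $q\in\mathcal Q(w_{ij})$, put $K=Mq$ and create $K+1$ meetings of $i$ and $j$ with parameter $K$. Let $R$ be the total number of meetings. Then choose a large polynomial integer $B$, divisible by $8$, such that each $\rho_nB$ is an integer exceeding $Mm^2$.

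There are windows $0,1,\dots,6R+1$. Window $r$ starts in slot $(r+1)\Delta$, where $\Delta=5B/8+\delta+1$. Windows $1,\dots,6R$ have $5B/4$ slots each and use hotspots $2,3,4,2,3,4,\dots$ in turn. The two end windows have $9B/8$ slots each and use hotspot $3$. A window on hotspot $n$ covers all agents and $\rho_nB-1$ fresh background users.

Number the meetings $g=0,\dots,R-1$. For meeting $g$, extend windows $6g+1$ and $6g+4$, which both use hotspot $2$, by one slot each. The extra slot covers only the two agents of the meeting and $K-1$ background users of that window.

Append $2\delta+1$ slots without coverage. Make the cellular network always available, and add a crowd of $100C^2T$ users who are never covered.

Consecutive windows use different hotspots, and at least $2\delta+1$ slots separate windows $r$ and $r+2$. Track $0$ uses all even windows in full, including the extra slots available to the agent, and idles between them. Track $1$ does the same with the odd windows.

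**2) Conditions (S1) and (S3).** As in Appendix E, the crowd stays on the cellular network. This leaves any other user a cellular throughput of at most $0.01$. For large $B$, each covered slot pays at least $1/(2B)$, and each full window pays at least $1.1$. The argument for (5) then shows that the Wi-Fi route is the unique best response of each remaining background user.

Fix an agent. Let $\sigma_r$ be his net payoff from using window $r$ in full when its background users are present and no other agent is. Without extra slots, (7) gives $\sigma_r\in[0.25,0.252]$ for $1\le r\le6R$, and these values have period three. For the end windows, $\sigma_r\in[0.125,0.127]$. An extra slot adds $\mu[2]/K$, which is at most $0.001$ for large $M$.

The other agents reduce the payoff of any route by at most $O(R\nu/B)$ in ordinary slots and $2\mu[2]\nu(m+1)/M$ in extra slots. We choose $M$, and then $B$, so that the total reduction is at most $0.01$ and $\Delta\le0.63B$.

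View the windows as the vertices of a path. We assign a number $y_r\in[0.12,0.13]$ to each edge $(r,r+1)$ so that $y_{r-1}+y_r=\sigma_r$ for $1\le r\le6R$. Without extra slots, take $y_r=(\bar\sigma_r+\bar\sigma_{r+1}-\bar\sigma_{r+2})/2$, where $\bar\sigma$ is the periodic extension of the interior values. For extra slots of value $e$ in windows $r$ and $r+3$, add $e,-e,e$ to $y_r,y_{r+1},y_{r+2}$. The value of each end window is within $0.01$ of the number on its edge. With $Y=\sum_ry_r$, each track therefore pays at least $Y-0.02$.

Now take any route, and let $Z$ be the set of windows that it uses. A maximal run of $\ell\ge2$ consecutive windows in $Z$ spans at most $(\ell+1)\Delta$ slots. Its throughput is at most $0.631(\ell+1)+0.001\ell<\ell$, while its sessions cost at least $\ell$. So we may ignore such runs in an upper bound.

The remaining windows of $Z$ are pairwise nonadjacent. Unless $Z$ is the set of all even windows or all odd windows, they miss both ends of some edge. The route then pays at most $Y-0.12+0.02+0.01$, where the last two terms account for the end windows and the cellular network. This is at least $0.07$ below either track.

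If $Z$ is one of the two alternating sets and the route is not a track, then it misses a covered slot or pays for a cellular session. It is then at least $1/(2B)$ below the corresponding track. This proves (S1), and (2) gives (S3) with $\epsilon=\mu[2]/(MP)$.

**3) Condition (S2).** The two tracks have the same number of sessions and the same number of ordinary slots on each hotspot. Apart from extra slots, either track thus pays $f(a)$, where $a$ is the number of other agents on it and $f$ is one decreasing function.

Each meeting of $i$ and $j$ gives agent $i$ one extra slot on either track. That slot pays

$$\mu[2]\Bigl(\frac1{K+1}+\frac{\mathbf 1[x_i\ne x_j]}{K(K+1)}\Bigr).$$

By Lemma 2, the difference between the tracks is $\phi(s_i)+\epsilon D_i(x)$, where

$$\phi(s)=f(s)-f(2k-s)+\frac{2\mu[2]m(k-s)}{M}.$$

Condition (S2) follows for all capacities satisfying (7).

**4) Covering the parameter range.** A constant number of boxes of the form (7) cover $[C^{-2},C^2]^3$. Build one copy for each box, on disjoint time intervals and with disjoint users. Use a single crowd, sized for the total length $T$, and start every copy at $\boldsymbol r(x^0)$.

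For any parameters in the range, some copy satisfies (7). The other copies affect it only through the cellular network, and the only property of that network used above is the throughput bound $0.01$. Lemma 3 therefore applies to this copy, whatever the users of the other copies do. This gives (b). Checking the vector of each copy for local optimality gives (a). ∎

## References

[1] M. H. Cheung, F. Hou, J. Huang, and R. Southwell, "Congestion-aware distributed network selection for integrated cellular and Wi-Fi networks," arXiv:1703.00216, 2017.

[2] E. Aryafar, A. Keshavarz-Haddad, M. Wang, and M. Chiang, "RAT selection games in HetNets," in *Proc. IEEE INFOCOM*, 2013.

[3] E. Monsef, A. Keshavarz-Haddad, E. Aryafar, J. Saniie, and M. Chiang, "Convergence properties of general network selection games," in *Proc. IEEE INFOCOM*, 2015.

[4] S. Ieong, R. McGrew, E. Nudelman, Y. Shoham, and Q. Sun, "Fast and compact: A simple class of congestion games," in *Proc. AAAI*, 2005.

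[5] R. Southwell, J. Huang, and X. Liu, "Spectrum mobility games," in *Proc. IEEE INFOCOM*, 2012.

[6] A. Fabrikant, C. Papadimitriou, and K. Talwar, "The complexity of pure Nash equilibria," in *Proc. ACM STOC*, 2004.

[7] H. Ackermann, H. Röglin, and B. Vöcking, "On the impact of combinatorial structure on congestion games," *J. ACM*, vol. 55, no. 6, 2008.

[8] X. Deng, H. Gan, N. Li, W. Li, and Q. Qi, "Equilibrium analysis of customer attraction games," arXiv:2307.07174, 2023.

[9] B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer, "Complexity of local search for Euclidean clustering problems," in *Proc. ISAAC*, 2024. Theorem numbering follows arXiv:2312.14916.

[10] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, vol. 2, pp. 65–67, 1973.

[11] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis, "How easy is local search?" *J. Comput. Syst. Sci.*, vol. 37, no. 1, pp. 79–100, 1988.

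[12] Y. Giannakopoulos, A. Grosz, and T. Melissourgos, "On the smoothed complexity of combinatorial local search," arXiv:2211.07547, 2022.
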